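\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mb}{\bar m}
\newcommand{\qb}{\bar q}
\newcommand{\Qb}{\bar Q}
\newcommand{\pb}{\bar p}
\newcommand{\Pb}{\bar P}

\title{A short cavity proof of the replica symmetric formula\\
for Blume-Emery-Griffiths neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albanese, Alessandrelli, Barra and Cirillo computed the high storage pressure of the
Blume-Emery-Griffiths neural network in serial recall, assuming replica symmetry. They
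replace the non-retrieved patterns by Gaussian ones, interpolate, and extremize the
outcome. We prove their theorem without any of these three steps, by applying the central
limit theorem twice. Adding one neuron gives all the self-consistency equations and one
part of the pressure. Adding one pattern gives the other part. Replica symmetry is used
only for the network itself, at the given temperature and load. The same proof covers the
graded response neurons of the Ghatak-Sherrington network.
\end{abstract}

\section{Introduction}

Since the work of Hopfield \cite{Hop} and of Amit, Gutfreund and Sompolinsky \cite{AGS},
the equilibrium behavior of a Hebbian network has been described by a formula for its
free energy and a few equations for its order parameters. For the Blume-Emery-Griffiths
(BEG) network, whose neurons and patterns have three states, this description was found by
Boll\'e and Verbeiren with the replica trick \cite{BV}. Albanese, Alessandrelli, Barra and
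Cirillo derived it from the assumption that the order parameters self-average
\cite[Theorem 1]{AABC}, and extended it to the Ghatak-Sherrington (GS) network
\cite[Theorem 2]{AABC}.

Their argument follows the scheme of \cite{BGG} and has three stages. The non-retrieved
patterns are first made Gaussian by appeal to universality theorems for spin glasses. This
step is delicate already for the Hopfield model, as explained in \cite{Ali}. The Gaussian
model is then joined to a one-body model by an interpolation with four families of
auxiliary fields and ten constants, and self-averaging is used along the whole path.
Finally, the equations for the order parameters are obtained by extremization. For the
Hopfield model there is another conditional proof, also by interpolation \cite{Agl}, and
the limiting free energy is now known unconditionally by much deeper methods
\cite{BD,Ali}.

The purpose of these notes is to give a direct proof of the theorem of \cite{AABC}. We
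compute how the logarithm of the partition function changes when one neuron, or one
pattern, is added, and we sum the changes. Each change is the average of a function of two
sums of independent variables, so that Lindeberg's theorem and Hoeffding's lemma are the
only results we need to quote.

This is the cavity method, and its ingredients are not ours. Adding a neuron and a pattern
goes back to M\'ezard, Parisi and Virasoro \cite{MPV}. The closest rigorous precedent is
due to Pastur, Shcherbina and Tirozzi \cite{PST}, who derived the replica symmetric
equations of the Hopfield model from self-averaging of the Edwards-Anderson parameter.
Talagrand \cite{Tal} and Bovier and Gayrard \cite{BG} then proved them in part of the phase
diagram. Summing the increments is the scheme of Aizenman, Sims and Starr \cite{ASS}. Our
Lemma~\ref{lem:clt} is a qualitative form of a known limit theorem for random projections,
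proved by the usual argument with replicas; see \cite{WT} and the references there.

What keeps the present proof short is the order of the two steps. A new pattern multiplies
the Boltzmann weight by the exponential of a square, which the central limit theorem alone
does not control. We show that the neuron step already determines the mean energy of a
pattern, and that the Gaussian limit accounts for all of it. No energy is then left for
the tails, and Jensen's inequality disposes of them.

Section~\ref{sec:gen} introduces the networks. Section~\ref{sec:high} states and proves
the theorem, for both networks at once. For completeness, Section~\ref{sec:low} recovers
the two low load theorems of \cite{AABC} by a classical argument.

\section{Generalities}\label{sec:gen}

The two networks have the same structure, and it saves work to give them a common
notation. The index $r$ always ranges over $\{1,2\}$, and $\sigma_i^r$, $s^r$ are powers.

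\begin{definition}[Neurons and patterns]
The neurons $\sigma_1,\dots,\sigma_N$ take values in a finite set $\Omega\subset[-1,1]$.
The pattern entries $\xi_i^\mu$, $i\le N$, $\mu\le K$, are independent copies of a
symmetric variable $\xi$ with finitely many values and non-constant modulus. We set
\[
\N_1=\E\xi^2,\qquad \eta=\xi^2-\N_1,\qquad \N_2=\E\eta^2,\qquad
w=(w_1,w_2)=\Big(\frac{\xi}{\sqrt{\N_1}},\frac{\eta}{\sqrt{\N_2}}\Big),
\]
and define $(w^\mu_{i1},w^\mu_{i2})$ from $\xi_i^\mu$ in the same way. The vector $w$ is
bounded and centered. By symmetry, its covariance is the identity.
\end{definition}

The BEG network has $\Omega=\{-1,0,1\}$, $\mathbb P(\xi=\pm1)=a/2$ and
$\mathbb P(\xi=0)=1-a$ with $0<a<1$, so that $\N_1=a$ and $\N_2=a(1-a)$. The GS network
has $\Omega=\{-1+k/S:\,k=0,\dots,2S\}$, and $\xi$ is zero with probability $1-a$ and
otherwise uniform on $\Omega\setminus\{0\}$.

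\begin{definition}[Hamiltonian and statistical pressure]
Both Hamiltonians of \cite{AABC} can be written as
\[
\mathcal H(\sigma)=-\frac12\sum_{\mu=1}^K\sum_r X_{\mu r}(\sigma)^2,\qquad
X_{\mu r}(\sigma)=\frac1{\sqrt N}\sum_{i=1}^N w^\mu_{ir}\,\sigma_i^r .
\]
For $\beta>0$ and $b\in\R^2$, the partition function and the quenched pressure are
\[
\Z_{N,K}=\sum_{\sigma\in\Omega^N}
\exp\Big(-\beta\mathcal H(\sigma)+\sum_{i,r}b_r w^1_{ir}\sigma_i^r\Big),
\qquad \A=\lim\frac1N\,\E\log\Z_{N,K}.
\]
\end{definition}

The model of \cite{AABC} is the case $b=0$. The field $b$ adds nothing to the length of
the proof and serves to select retrieval states (Remark~\ref{rem:field}). We write
$\omega$ for the Gibbs average. Replicas are independent samples from $\omega$, and
$\langle\cdot\rangle$ is the average over the replicas and all other randomness.
Convergence in probability and in $L^k$ refer to $\langle\cdot\rangle$.

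\section{Serial processing in the high load regime}\label{sec:high}

Fix $\alpha>0$. Throughout this section, limits are taken as $N\to\infty$ and
$K/N\to\alpha$, with no particular sequence $K(N)$ singled out.

\subsection{Statistical mechanics approach}

\begin{definition}[Order parameters]
For $\mu\ge2$, let the hidden neuron $z_{\mu r}$ be $\sqrt\beta X_{\mu r}(\sigma)$ plus an
independent standard Gaussian. This is its law given $\sigma$ in the Boltzmann machine of
\cite{AABC}. For two replicas $(\sigma,z)$ and $(\sigma',z')$, set
\begin{gather*}
m_r=\frac{X_{1r}}{\sqrt N},\qquad
Q_r=\frac1N\sum_i\sigma_i^{2r},\qquad q_r=\frac1N\sum_i(\sigma_i\sigma_i')^r,\\
P_r=\frac1K\sum_{\mu\ge2}z_{\mu r}^2,\qquad
p_r=\frac1K\sum_{\mu\ge2}z_{\mu r}z'_{\mu r}.
\end{gather*}
\end{definition}

The overlaps with $r=2$ are those that carry a tilde in \cite{AABC}, while
$m_1/\sqrt{\N_1}$ and $m_2/\sqrt{\N_2}$ are the two Mattis magnetizations of the first
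pattern.

We use two textbook facts. \emph{Lindeberg's theorem:} a sum of independent centered
random vectors converges in law to a centered Gaussian if the summands are uniformly
bounded by a number tending to zero and the covariance of the sum converges.
\emph{Hoeffding's lemma:} if the $v_j$ are independent and centered with $|v_j|\le B$, then
$\E\exp(\sum_jx_jv_j)\le\exp(\frac12B^2\sum_jx_j^2)$ for all real $x_j$.

\subsection{Replica symmetric picture}

\begin{assumption}[Replica symmetric serial recall]\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] The order parameters $m_r,Q_r,q_r,P_r,p_r$ converge in $L^2$ to constants
$\mb_r,\Qb_r,\qb_r,\Pb_r,\pb_r$.
\item[(ii)] No pattern other than the first is recalled:
$\max_{\mu\ge2,\,r}|X_{\mu r}|/\sqrt N\to0$ in probability.
\end{enumerate}
\end{assumption}

Part (i) is Assumption 1 of \cite{AABC}. Part (ii) spells out the serial ansatz under
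which the high load computation is made there; see Section 2.3, the opening of Section 3
and the remark after Theorem 3 of that paper. It is implemented there by treating the
patterns $\mu\ge2$ as Gaussian noise. For that Gaussian model our proof needs only (i), as
noted in Remark~\ref{rem:gauss}.

Let $J_1,J_2,Y_1,Y_2$ be standard Gaussians, independent of each other and of $w$. Put
$\Delta_r=1-\beta(\Qb_r-\qb_r)$, and define a random average $\nu$ over a single neuron
$s\in\Omega$ by
\[
U(s)=\sum_r\Big[\Big((\beta\mb_r+b_r)w_r+\sqrt{\alpha\beta\pb_r}\,J_r\Big)s^r
+\frac{\alpha\beta}2(\Pb_r-\pb_r)s^{2r}\Big],\qquad
\nu(f)=\frac{\sum_sf(s)e^{U(s)}}{\sum_se^{U(s)}}.
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, we have $\Delta_r>0$, and the quenched pressure exists and
equals
\begin{equation}\label{eq:A}
\A=\E\log\sum_{s\in\Omega}e^{U(s)}
+\sum_r\Big[-\frac\beta2\mb_r^2-\frac{\alpha\beta}2(\Pb_r\Qb_r-\pb_r\qb_r)
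-\frac\alpha2\log\Delta_r+\frac{\alpha\beta\qb_r}{2\Delta_r}\Big].
\end{equation}
The order parameters satisfy the self-consistency equations
\begin{gather}
\mb_r=\E\big[w_r\,\nu(s^r)\big],\qquad \Qb_r=\E\big[\nu(s^{2r})\big],\qquad
\qb_r=\E\big[\nu(s^r)^2\big],\label{eq:visible}\\
\pb_r=\frac{\beta\qb_r}{\Delta_r^2},\qquad \Pb_r=\pb_r+\frac1{\Delta_r}.\label{eq:hidden}
\end{gather}
\end{theorem}

\begin{remark}[The two networks]
Take $b=0$, $\mb_1=\sqrt{\N_1}\,\mb$ and $\mb_2=\sqrt{\N_2}\,\bar M$. For the GS network
the statement is then Theorem 2 of \cite{AABC}. For the BEG network $s^4=s^2$, so that
$\Qb_1=\Qb_2$ and $U(s)=g_1s^2+g_2s$, with
\[
g_1=\beta\bar M(\xi^2-a)+\sqrt{\alpha\beta\pb_2}\,J_2
+\frac{\alpha\beta}2(\Pb_1+\Pb_2-\pb_1-\pb_2),\qquad
g_2=\beta\mb\,\xi+\sqrt{\alpha\beta\pb_1}\,J_1 .
\]
Hence
\[
\sum_se^{U(s)}=1+2e^{g_1}\cosh g_2,\qquad
\nu(s^2)=\Big(1+\frac{e^{-g_1}}{2\cosh g_2}\Big)^{-1},\qquad
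\nu(s)=\nu(s^2)\tanh g_2,
\]
and \eqref{eq:A}--\eqref{eq:hidden} give Theorem 1 of \cite{AABC} term by term.
\end{remark}

The hidden neurons can be dismissed at once. Averaging $P_r$ and $p_r$ over their Gaussian
noise preserves convergence in $L^2$, so (i) gives
\begin{equation}\label{eq:R}
R_r:=\frac1N\sum_{\mu\ge2}X_{\mu r}(\sigma)^2\to\frac\alpha\beta(\Pb_r-1),\qquad
\rho_r:=\frac1N\sum_{\mu\ge2}X_{\mu r}(\sigma)X_{\mu r}(\sigma')\to\frac\alpha\beta\,\pb_r
\qquad\text{in }L^2.
\end{equation}
The proof now rests on the following lemma and its two applications.

\begin{lemma}[Cavity fields are Gaussian]\label{lem:clt}
Let $x_{jr}(\sigma)$ be finitely many functions of the neurons and the patterns such that,
in probability,
\[
\sum_jx_{jr}(\sigma)^2\to C_r,\qquad \sum_jx_{jr}(\sigma)x_{jr}(\sigma')\to c_r,\qquad
\max_{j,r}|x_{jr}(\sigma)|\to0,
\]
with $C_r,c_r$ constant. Then $0\le c_r\le C_r$. Let $v_j$ be new independent copies of
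$w$, and put
\[
h_r=\sum_jv_{jr}x_{jr}(\sigma),\qquad G_r=\sqrt{c_r}\,J_r+\sqrt{C_r-c_r}\,Y_r .
\]
If $f:\R^2\to\R^d$ is continuous and $\langle|f(h)|^2\rangle$ stays bounded, then
$\omega(f(h))\to\E_Yf(G)$ in law.
\end{lemma}

\begin{proof}
Given the patterns and $k$ replicas, the vector $(h(\sigma^{(l)}))_{l\le k}$ is a sum of
uniformly small independent centered terms. Its covariance is
$\delta_{rr'}\sum_jx_{jr}(\sigma^{(l)})x_{jr}(\sigma^{(l')})$, which tends in probability
to $\delta_{rr'}(c_r+\delta_{ll'}(C_r-c_r))$. This limit is positive semidefinite for every
$k$, so $0\le c_r\le C_r$. By Lindeberg's theorem, applied conditionally, the vector
converges in law to $k$ copies of $G$ with the same $J$ and independent $Y$'s. For bounded
$f$, this says that every mixed moment of $\omega(f(h))$ tends to that of $\E_Yf(G)$, which
proves the claim. In general, truncating $f$ at height $\ell$ changes both sides by
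$O(1/\ell)$ in $L^1$, since also $\E|f(G)|^2<\infty$ by Fatou's lemma.
\end{proof}

\begin{lemma}[One more neuron]\label{lem:neuron}
Under Assumption~\ref{ass}, we have $\Delta_r>0$, equations
\eqref{eq:visible}--\eqref{eq:hidden} hold, and
\[
\E\log\frac{\Z_{N+1,K}}{\Z_{N,K}}\to\A_{\rm n}:=\E\log\sum_se^{U(s)}
-\frac\beta2\sum_r\big[\mb_r^2+\alpha(\Pb_r\Qb_r-\pb_r\qb_r)\big].
\]
\end{lemma}

\begin{proof}
\emph{Expansion.} Call the new neuron $s$, its entry in the first pattern $w$, and its
other entries $v_\mu$, $\mu\ge2$. A superscript $+$ refers to the enlarged network. Put
\[
h_r=\frac1{\sqrt N}\sum_{\mu\ge2}v_{\mu r}X_{\mu r}(\sigma),\qquad
\hat\alpha_r=\frac1N\sum_{\mu\ge2}v_{\mu r}^2 .
\]
Expanding the squares in $\mathcal H^+$ shows that the Boltzmann weight is multiplied by
$e^D$, where
\[
D=\frac{\beta N}{N+1}\sum_r\Big[(m_rw_r+h_r)s^r
+\frac12\Big(\hat\alpha_r+\frac{w_r^2}N\Big)s^{2r}-\frac12(m_r^2+R_r)\Big]
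+\sum_rb_rw_rs^r .
\]
Thus, for any observable $g$,
\begin{equation}\label{eq:ratio}
\frac{\Z_{N+1,K}}{\Z_{N,K}}=\omega\Big(\sum_se^D\Big),\qquad
\omega^+(g)=\frac{\omega(\sum_sg\,e^D)}{\omega(\sum_se^D)}.
\end{equation}
By (i), \eqref{eq:R} and the law of large numbers, $D-D_0\to0$ in probability, where
\[
D_0(h,s)=\sum_r\Big[\big((\beta\mb_r+b_r)w_r+\beta h_r\big)s^r
+\frac{\alpha\beta}2s^{2r}\Big]-\mathcal E,\qquad
\mathcal E=\frac12\sum_r\big[\beta\mb_r^2+\alpha(\Pb_r-1)\big].
\]

\emph{Passage to the limit.} Let $\Lambda=\max_\sigma(R_1+R_2)$. For fixed $\sigma$,
Hoeffding's lemma makes $X_{\mu r}$ sub-Gaussian, so
$\E e^{\kappa(X_{\mu1}^2+X_{\mu2}^2)}\le2$ for some $\kappa>0$ depending only on the law of
$w$. Multiplying over $\mu$ and summing over $\sigma$ gives
$\E e^{\kappa N\Lambda}\le|\Omega|^N2^K$. By Jensen's inequality,
\begin{equation}\label{eq:Lambda}
\E e^{\lambda\Lambda}\le\big(|\Omega|\,2^{K/N}\big)^{\lambda/\kappa}
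\qquad(0\le\lambda\le\kappa N).
\end{equation}
Hoeffding's lemma also gives $\E_ve^{\pm\lambda h_r}\le e^{B^2\lambda^2\Lambda/2}$, where
$B=\max|w|$. As $m_r$ and $\hat\alpha_r$ are bounded, the exponential moments of every
order of $h$, $D$ and $D_0$ stay bounded.

Let $g$ be a polynomial in $w,h,s$. By these bounds, replacing $D$ by $D_0$ changes the
numerator and the denominator in \eqref{eq:ratio} by $o(1)$ in $L^2$. We then apply
Lemma~\ref{lem:clt}, for each value of $w$, to $x_{\mu r}=X_{\mu r}/\sqrt N$. Its
hypotheses are \eqref{eq:R} and (ii). It shows that $\pb_r\ge0$ and $\Pb_r-\pb_r\ge1$, and
that in the joint limit in law $\omega$ becomes $\E_Y$ and $h_r$ becomes
\[
G_r=\sqrt{\alpha\pb_r/\beta}\;J_r+\sqrt{\alpha(\Pb_r-1-\pb_r)/\beta}\;Y_r .
\]
The numerator and the denominator are bounded in every $L^k$. So is the reciprocal of the
denominator, which by Jensen's inequality is at most $\omega(e^{-D})$ for any $s$. Hence
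the expectations of $\log\omega(\sum_se^D)$ and of products of averages $\omega^+(g)$
converge too. The integrals over $Y$ are
\begin{equation}\label{eq:Y}
\begin{aligned}
\E_Y\,e^{D_0(G,s)}&=e^{U(s)-\mathcal E},\\
\E_Y\big[(G_r+\alpha s^r)e^{D_0(G,s)}\big]
&=\Big(\sqrt{\alpha\pb_r/\beta}\;J_r+\alpha(\Pb_r-\pb_r)s^r\Big)e^{U(s)-\mathcal E}.
\end{aligned}
\end{equation}
By the first line, $\E\log(\Z_{N+1,K}/\Z_{N,K})$ tends to
$\E\log\sum_se^{U(s)}-\mathcal E$.

\emph{Self-consistency.} The $N+1$ sites are exchangeable, so
\[
\langle m_r\rangle^+=\E[w_r\,\omega^+(s^r)],\qquad
\langle Q_r\rangle^+=\E[\omega^+(s^{2r})],\qquad
\langle q_r\rangle^+=\E[\omega^+(s^r)^2].
\]
In the limit these are equations \eqref{eq:visible}. In the same way, writing one factor
$X^+_{\mu r}$ in $R_r$ and $\rho_r$ as a sum over the sites, we get
\[
\langle R_r\rangle^+=\E[\omega^+(s^ru_r)],\qquad
\langle\rho_r\rangle^+=\E[\omega^+(s^r)\,\omega^+(u_r)],
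\]
where
\[
u_r=\frac1{\sqrt{N+1}}\sum_{\mu\ge2}v_{\mu r}X^+_{\mu r}
=\frac N{N+1}(h_r+\hat\alpha_rs^r).
\]
This differs from $h_r+\alpha s^r$ by $o(1)$ in every $L^k$, so the second line of
\eqref{eq:Y} applies. Gaussian integration by parts and \eqref{eq:visible} give
$\E[J_r\nu(s^r)]=\sqrt{\alpha\beta\pb_r}\,(\Qb_r-\qb_r)$. With \eqref{eq:R}, the two
identities therefore become
\begin{align*}
\Pb_r-1&=\beta\pb_r(\Qb_r-\qb_r)+\beta(\Pb_r-\pb_r)\Qb_r,\\
\pb_r&=\beta\pb_r(\Qb_r-\qb_r)+\beta(\Pb_r-\pb_r)\qb_r .
\end{align*}
Their difference reads $(\Pb_r-\pb_r)\Delta_r=1$, so $\Delta_r>0$. The second then reads
$\pb_r\Delta_r=\beta\qb_r/\Delta_r$, which completes \eqref{eq:hidden}. The first reads
$\Pb_r-1=\beta(\Pb_r\Qb_r-\pb_r\qb_r)$, which puts $\mathcal E$ in the stated form.
\end{proof}

\begin{lemma}[One more pattern]\label{lem:pattern}
Under Assumption~\ref{ass},
\[
\E\log\frac{\Z_{N,K+1}}{\Z_{N,K}}\to\A_{\rm p}
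:=\frac12\sum_r\Big[\frac{\beta\qb_r}{\Delta_r}-\log\Delta_r\Big].
\]
\end{lemma}

\begin{proof}
The ratio is $\omega(e^T)$, with $T=\frac\beta2|h|^2$ and $h_r=X_{K+1,r}$.
Lemma~\ref{lem:clt} applies to $x_{ir}=\sigma_i^r/\sqrt N$, now with
$G_r=\sqrt{\qb_r}\,J_r+\sqrt{\Qb_r-\qb_r}\,Y_r$. Put $\tau=\frac\beta2|G|^2$. Since
$\Delta_r>0$, completing the square gives
\[
\E_Ye^\tau=\prod_r\Delta_r^{-1/2}\exp\Big(\frac{\beta\qb_rJ_r^2}{2\Delta_r}\Big),
\qquad\text{so that}\qquad \E\log\E_Ye^\tau=\A_{\rm p}.
\]
It also shows that, given $J$ and under the weight $e^\tau$, the variable $G_r$ has mean
$\sqrt{\qb_r}J_r/\Delta_r$ and variance $(\Qb_r-\qb_r)/\Delta_r$. Let $\omega^+$ be the
Gibbs average with $K+1$ patterns. Then
\begin{equation}\label{eq:match}
\E\,\frac{\E_Y\tau e^\tau}{\E_Ye^\tau}
=\frac\beta2\sum_r\Big[\frac{\qb_r}{\Delta_r^2}+\frac{\Qb_r-\qb_r}{\Delta_r}\Big]
=\frac12\sum_r(\Pb_r-1)=\lim\E\,\omega^+(T).
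\end{equation}
The middle equality is \eqref{eq:hidden}. The last one is \eqref{eq:R}, because the
patterns $2,\dots,K+1$ are exchangeable and hence
$\E\,\omega^+(T)=\frac{\beta N}{2K}\sum_r\langle R_r\rangle^+$.

Now let $T_\ell=\min(T,\ell)$. We claim that
\begin{equation}\label{eq:sandwich}
0\le\log\frac{\omega(e^T)}{\omega(e^{T_\ell})}\le\omega^+(T-T_\ell)
\le\omega^+(T)-\frac{\omega(T_\ell e^{T_\ell})}{\omega(e^{T_\ell})}.
\end{equation}
The logarithm equals $-\log\omega^+(e^{T_\ell-T})$, so the second inequality is Jensen's.
For the third, $\ell-T_\ell$ is nonnegative and vanishes where $T\ne T_\ell$, whence
\[
\omega^+(\ell-T_\ell)=\frac{\omega((\ell-T_\ell)e^{T_\ell})}{\omega(e^T)}
\le\frac{\omega((\ell-T_\ell)e^{T_\ell})}{\omega(e^{T_\ell})}.
\]
Take expectations in \eqref{eq:sandwich} and let $N\to\infty$. The averages
$\omega(e^{T_\ell})\ge1$ and $\omega(T_\ell e^{T_\ell})$ are bounded, so by
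Lemma~\ref{lem:clt} we may replace $\omega$ by $\E_Y$ and $T$ by $\tau$ in them. Then let
$\ell\to\infty$. The limit of $\E\log\omega(e^{T_\ell})$ increases to $\A_{\rm p}$ by
monotone convergence. The expected right-hand side of \eqref{eq:sandwich} tends to zero by
\eqref{eq:match} and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:neuron}, only \eqref{eq:A} remains. Let $K_N=\lceil\alpha N\rceil$, and
pass from $(N,K_N)$ to $(N+1,K_{N+1})$ by adding one neuron and then the missing patterns,
one at a time. The load tends to $\alpha$ along this path. Reaching $(N,K_N)$ takes
$N+O(1)$ steps of the first kind and $\alpha N+O(1)$ of the second, so
Lemmas~\ref{lem:neuron} and~\ref{lem:pattern} give
\[
\frac1N\E\log\Z_{N,K_N}\to\A_{\rm n}+\alpha\A_{\rm p},
\]
which is \eqref{eq:A}. Any other $K$ with $K/N\to\alpha$ is $o(N)$ pattern steps away from
$K_N$. Their increments are uniformly bounded, as Lemma~\ref{lem:pattern} holds along every
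sequence, so the limit is the same.
\end{proof}

\begin{remark}[Gaussian noise]\label{rem:gauss}
Suppose that the $w_i^\mu$ with $\mu\ge2$ are standard Gaussian vectors, as in the
partition function to which \cite{AABC} applies the interpolation. Then
Theorem~\ref{thm} holds under (i) alone. Indeed, (ii) served only to make the summands
small in Lemma~\ref{lem:clt}, and for Gaussian $v_j$ the sums there are exactly Gaussian
given the patterns and the replicas. Hoeffding's bound holds with $B=1$. The variable
$\hat\alpha_r$ is a chi-square divided by $N$, so its exponential moments of any fixed
order stay bounded for large $N$. Nothing else changes.
\end{remark}

\begin{remark}[Retrieval in zero field]\label{rem:field}
At $b=0$ the symmetry $\sigma\to-\sigma$ of both networks forces $\mb_1=0$, and retrieval
states are defined, as usual, by letting $b\to0$ after $N\to\infty$. Suppose that
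Assumption~\ref{ass} holds along a sequence $b\to0$. The order parameters are bounded
uniformly in $b$, by \eqref{eq:R}, \eqref{eq:Lambda} and $0\le\pb_r\le\Pb_r$. In
particular $\Delta_r=1/(\Pb_r-\pb_r)$ stays away from zero. Moreover,
$N^{-1}\E\log\Z_{N,K}$ is Lipschitz in $b$, uniformly in $N$ and $K$. Hence the zero field
pressure exists, and \eqref{eq:A}--\eqref{eq:hidden} hold with $b=0$ at every limit point
of the order parameters.
\end{remark}

\section{Parallel processing in the low load regime}\label{sec:low}

When $K$ is fixed there is no noise to control, and the classical Laplace method for mean
field models (see e.g.\ \cite{KP} for the Hopfield case) works without any assumption.
Take $b=0$ and let $x=(X_{\mu r}/\sqrt N)\in\R^{2K}$ collect all the magnetizations. With
$w^1,\dots,w^K$ independent copies of $w$, define for $y\in\R^{2K}$
\[
U_y(s)=\beta\sum_{\mu,r}y_{\mu r}w_r^\mu s^r,\qquad
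\varphi(y)=\E\log\sum_se^{U_y(s)}-\frac\beta2|y|^2,
\]
and let $\nu_y$ be the average on $\Omega$ with weights proportional to $e^{U_y}$.

\begin{proposition}
For fixed $K$ we have $\A=\max\varphi$, and every maximizer satisfies
$y_{\mu r}=\E[w_r^\mu\,\nu_y(s^r)]$. If $x$ tends in probability to a constant, that
constant is a maximizer.
\end{proposition}

\begin{proof}
Let $\varphi_N$ be $\varphi$ with $\E$ replaced by the empirical average over the $N$
sites. By the law of large numbers, $\varphi_N(y)\to\varphi(y)$ in $L^1$. Completing the
square gives
\[
e^{N\varphi_N(y)}=\Z_{N,K}\;\omega\big(e^{-\beta N|x-y|^2/2}\big).
\]
The last factor is at most one, which gives the lower bound on the pressure. The vector
$x$ stays in a fixed ball, and the sum of that factor over a finite $\varepsilon$-net of
the ball is at least $e^{-\beta N\varepsilon^2/2}$. This gives the upper bound
$\max\varphi+\beta\varepsilon^2/2$ for every $\varepsilon>0$. The maximum is attained since
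$\varphi\to-\infty$ at infinity, and the equations say that $\nabla\varphi=0$. Finally, if
$x\to y$ in probability, then $N^{-1}$ times the logarithm of the last factor is bounded
and tends to zero in probability, so $\varphi(y)=\A$.
\end{proof}

With $y_{\mu1}=\sqrt{\N_1}\,\mb_\mu$ and $y_{\mu2}=\sqrt{\N_2}\,\bar M_\mu$ in the notation
of \cite{AABC}, these are Theorems 3 and 4 of that paper.

\section{Conclusions and outlooks}

The replica symmetric pressure of the BEG and GS networks is the contribution of one
neuron plus $\alpha$ times that of one pattern. The self-consistency equations state that
the last neuron behaves like all the others. The existence of the limit and the condition
$\beta(\Qb_r-\qb_r)<1$ come out of the same computation.

Like the original, Theorem~\ref{thm} is conditional on replica symmetry. We have not
determined the region of $(\alpha,\beta,a)$ in which Assumption~\ref{ass} holds. For the
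Hopfield model, parts of that region are identified in \cite{Tal,BG}, and it would be
natural to seek their analogues for diluted patterns.

\end{document}
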